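# The Next-Best Embedded Tree Can Be Found up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

One step of the Embedded Trees algorithm sums those walks of a Gaussian graphical model that stay in a spanning tree. Its error is bounded by the absolute sum of the walks that leave the tree. We ask how closely the best tree for this step can be approximated in polynomial time. We weight each edge by the absolute sum of all walks that use it, and prove that a maximum-weight spanning tree then minimizes the error bound up to a factor of 11 in *every* walk-summable model. The single-edge weights proposed earlier can lose a factor linear in the number of variables. The sum of the walks that stay in the tree can be maximized up to a constant when the residuals have comparable sizes, but in general it is NP-hard to approximate within a power of the number of variables. Choosing two successive trees jointly is NP-hard even up to exponential factors.

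## 1 Introduction

Estimation in a Gaussian graphical model takes linear time when the graph is a tree. The Embedded Trees (ET) algorithm [3] exploits this on graphs with cycles by repeatedly correcting its estimate on a spanning tree. Chandrasekaran, Johnson and Willsky [1, 2] showed that in walk-summable models [4] the trees may be chosen freely. They bounded the error of one step by a walk-sum, and posed the *maximum walk-sum tree* problem of finding the tree with the smallest bound. Regarding it as too complex to solve, they kept only the walks that live on a single edge, which leaves a maximum-weight spanning tree problem. They also asked whether several successive trees can be optimized together.

We study how much must be lost in making this problem tractable. To our knowledge, no approximation guarantee or hardness theorem was known for it. The rule of [1] and the later use of block-trees [5] are supported by experiments, and low-stretch preconditioners [6] optimize a different criterion. The error bound is a submodular function of the omitted edges. A standard device for such functions is to minimize the sum of their values on single elements [7]. Its general guarantee here is the number of omitted edges. For arbitrary submodular costs on the edges of a spanning tree, a nearly linear loss is unavoidable [8].

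Our main result is that, for walk-sums, this device loses at most a factor of 11, whatever the graph, the conditioning and the residual. This holds although the sum being minimized can exceed the error by an arbitrarily large factor, since one walk may cross many omitted edges. The proof separates the vertices at which a competing tree already loses half of the walks from the rest. Cuts at the former cost little in total. Cuts among the latter can be charged to disjoint parts of the competitor's error.

When even the best tree removes only a small part of the error, it is more informative to approximate the part removed. We do so within $O(\sqrt\Gamma)$, where $\Gamma$ is the ratio of the largest residual to the smallest. We then show that neither guarantee can be improved in kind. Unless P = NP, the error has no approximation scheme, the power of $\Gamma$ cannot be removed, and no comparable guarantee exists for two trees chosen jointly.

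## 2 Background

Let $\mathcal G=(V,\mathcal E)$ be a connected graph with $n$ vertices. The information matrix is $J=I-R$, where $R$ is symmetric and $R_{uv}\ne0$ exactly when $uv\in\mathcal E$. For $S\subseteq\mathcal E$, let $R_S$ keep the entries of $R$ on $S$, and put $J_S=I-R_S$.

### 2.1 Walk-sums

For a walk $w=w_0\cdots w_\ell$, let $\phi(w)=\prod_iR_{w_iw_{i+1}}$. The model is *walk-summable* if $\varrho(\bar R)<1$, where $\varrho$ is the spectral radius and $\bar R$ is the entrywise absolute value of $R$. Every $J_S$ is then positive definite, and $(J_S^{-1})_{st}$ is the absolutely convergent sum of $\phi(w)$ over the walks from $s$ to $t$ in $S$. A positive-definite model with $R\ge0$ is walk-summable [4].

### 2.2 The next-best tree

If the current estimate has residual $h$, an ET step on $S$ leaves the error $e=(J^{-1}-J_S^{-1})h$. For vertex weights $g\ge0$, define

$$W(S)=g^T(I-\bar R_S)^{-1}|h|,\qquad \operatorname{err}(S)=W(\mathcal E)-W(S).\tag{1}$$

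Then $\sum_t g_t|e_t|\le\operatorname{err}(S)$, with equality when $R\ge0$ and $h\ge0$. Thus $\operatorname{err}(S)$ is the exact worst-case error over all models and residuals bounded entrywise by $\bar R$ and $|h|$.

For $g=\mathbf 1$, $\operatorname{err}$ is the bound (8) of [1], and maximizing $W$ over spanning trees is problem (9) of [1]. The two objectives have the same optimal trees but different approximation ratios. The rule of [1] takes a maximum-weight spanning tree for the weights

$$\sigma_{uv}=(|h_u|+|h_v|)\frac{|R_{uv}|}{1-|R_{uv}|}.\tag{2}$$

Since (1) involves only absolute values, we assume from now on that $R,h,g\ge0$, with $h,g\ne0$. The *mass* of a walk is $h_{w_0}\phi(w)g_{w_\ell}$, so $\operatorname{err}(S)$ is the total mass of the walks that leave $S$. Reversing all walks exchanges the roles of $h$ and $g$.

## 3 Walk-Sum Analysis of Maximum-Weight Spanning Trees

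We give each edge $e$ the total mass of the walks that use it at least once:

$$\pi_e=\operatorname{err}(\mathcal E\setminus\{e\}).\tag{3}$$

Put $P=J^{-1}$, $a=Ph$ and $b=Pg$. Both vectors are positive. By the Woodbury identity, one inversion gives all the weights:

$$\pi_{uv}=\begin{pmatrix}b_u&b_v\end{pmatrix}\begin{pmatrix}P_{uu}&P_{uv}+R_{uv}^{-1}\\P_{uv}+R_{uv}^{-1}&P_{vv}\end{pmatrix}^{-1}\begin{pmatrix}a_u\\a_v\end{pmatrix}.$$

Clearly $\operatorname{err}(T)\le\sum_{e\notin T}\pi_e$, but this bound is too weak for our purpose. If $R$ is scaled so that $\varrho(R)\uparrow1$, then $W(\mathcal E)$ diverges while each $W(\mathcal E\setminus\{e\})$ stays bounded. The ratio of the sum to the error then tends to $|\mathcal E|-n+1$.

Fix a competing spanning tree $S$, and let $\varepsilon=\operatorname{err}(S)$. Call a walk *clean* if it lies in $S$. Define

$$a^S=J_S^{-1}h,\quad b^S=J_S^{-1}g,\quad \alpha_v=\frac{a^S_v}{a_v},\quad\beta_v=\frac{b^S_v}{b_v},\quad\mu_v=\min(\alpha_v,\beta_v).$$

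Thus $\alpha_v$ is the clean fraction of the walks ending at $v$, and $\beta_v$ is the clean fraction of those starting at $v$. Call $v$ *safe* if $\mu_v>1/2$.

**Proposition 1** *The clean walks that visit an unsafe vertex have total mass at most $2\varepsilon$.*

**Proof**: Let $Z=\{v:\beta_v\le1/2\}$. For $z\in Z$, let $F_z$ be the $h$-weighted sum of the clean walks that end at $z$ and do not meet $Z$ earlier. Splitting at the first visit to $Z$, the clean walks that visit $Z$ have mass

$$\sum_{z\in Z}F_zb^S_z\le\sum_{z\in Z}F_z(b_z-b^S_z)\le\varepsilon.$$

The last inequality holds because the middle sum counts distinct walks that are not clean. Reversal gives the same bound for $\{v:\alpha_v\le1/2\}$. $\square$

Now let $D\subseteq S$ be any set of edges with both ends safe. Call the components of $(V,S\setminus D)$ *pieces*. For a piece $U$, define

$$I_U=\sum_{u\in U}\ \sum_{v:\,uv\in\mathcal E\setminus S}\left(a^S_uR_{uv}b_v+a_vR_{uv}b^S_u\right).\tag{4}$$

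The first terms sum to the mass of the walks whose first step outside $S$ starts in $U$. The second terms sum to the mass of the walks whose last step outside $S$ ends in $U$. Hence

$$\sum_UI_U=2\varepsilon.\tag{5}$$

The next proposition says that every route from a safe vertex out of $S$ contains an edge that its piece can pay for.

**Proposition 2** *Let $v_0\cdots v_{k+1}$, with $k\ge0$, be a path whose first vertex is safe and lies in the piece $U$. Suppose that its last edge is outside $S$ and its other edges are in $S\setminus D$. Then some edge $e$ of the path has $\pi_e\le4I_U$.*

**Proof**: We follow $\mu$ along $v_0,\dots,v_k$, all of which lie in $U$.

*A vertex at level $1/4$.* For any $z\in U$, let $\pi_z$ be the mass of the walks that visit $z$. Let $F$ be the $h$-weighted sum of the walks that end at $z$ and do not visit it earlier, and let $F^S$ be its clean part. Then

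$$\pi_z=Fb_z,\qquad a_z=FP_{zz},\qquad a^S_z=F^S(J_S^{-1})_{zz}.$$

Since $(J_S^{-1})_{zz}\le P_{zz}$, we have $F^S\ge\alpha_zF$.

Let $X$ be the $g$-weighted sum of the walks from $z$ that leave $S\setminus D$, and first do so along an edge outside $S$. Every other walk from $z$ either stays in $S\setminus D$ or first leaves it along an edge of $D$. In the first case it is clean. In the second it arrives at a safe vertex, where at least half of the continuations, by weight, are clean. Hence $b^S_z\ge(b_z-X)/2$, so $X\ge(1-2\beta_z)_+\,b_z$.

Concatenating the walks counted by $F^S$ with those counted by $X$ gives distinct walks whose first step outside $S$ starts in $U$. Their mass is $F^SX\ge\alpha_z(1-2\beta_z)_+\pi_z$. Adding the reversed inequality gives

$$I_U\ge\pi_z\left[\alpha_z(1-2\beta_z)_++\beta_z(1-2\alpha_z)_+\right].$$

If $\beta_z=1/4$, the bracket is at least $\alpha_z/2+(1-2\alpha_z)/4=1/4$, and likewise if $\alpha_z=1/4$. Thus

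$$\mu_z=1/4\quad\Longrightarrow\quad\pi_z\le4I_U.\tag{6}$$

Every edge at $z$ has weight at most $\pi_z$. So we are done if $\mu_{v_i}=1/4$ for some $i\le k$.

*An edge that crosses the level.* Suppose that consecutive vertices $u,v$ among $v_0,\dots,v_k$ have $\mu_u>1/4>\mu_v$. We insert a vertex $z$ into the edge $uv$, as in the metric-graph extension of a Gaussian field [9]. For $0<t<1$, set $h_z=g_z=0$ and define a new information matrix by

$$x^T\tilde Jx=x^TJx+\frac{R_{uv}}{t(1-t)}\bigl(x_z-(1-t)x_u-tx_v\bigr)^2.$$

The added square cancels the edge $uv$, creates the edges $uz$ and $zv$, and increases the diagonal at $u$ and $v$. The matrix $\tilde J$ is positive definite with nonpositive off-diagonal entries. Replace $uv$ in $S$ by the two new edges. Then $\tilde J_S$ arises from $J_S$ by adding the same square.

Eliminating $x_z$ shows that $a,b,a^S,b^S$ are unchanged on $V$. At $z$, each equals $1-t$ times its value at $u$ plus $t$ times its value at $v$. Hence $I_U$ is unchanged, the ends of the edges of $D$ remain safe, and by continuity we can choose $t$ with $\mu_z=1/4$. Rescaling the variables to unit diagonal, together with $h$ and $g$, changes none of $\alpha,\beta,\pi_z,I_U$. So (6) applies in the new model.

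The total mass of all walks is still $W(\mathcal E)$. The walks that avoid $z$ have mass $g^T(\tilde J_{VV})^{-1}h$. Here $\tilde J_{VV}$ is $J_{\mathcal E\setminus\{uv\}}$ plus a nonnegative diagonal matrix, and increasing the diagonal decreases every walk-sum. This mass is therefore at most $W(\mathcal E\setminus\{uv\})$, which gives $\pi_{uv}\le\pi_z\le4I_U$.

*The last edge.* If neither case occurs, then $\mu_{v_k}>1/4$, because $\mu_{v_0}>1/2$. Write $u=v_k$ and $v=v_{k+1}$. Counting each walk once for every crossing of $uv$, we get

$$\pi_{uv}\le a_uR_{uv}b_v+a_vR_{uv}b_u\le4\left(a_u^SR_{uv}b_v+a_vR_{uv}b^S_u\right)\le4I_U.\qquad\square$$

**Theorem 1** *In a walk-summable model, let $T$ be any maximum-weight spanning tree for the weights (3). Then $\operatorname{err}(T)\le11\operatorname{err}(S)$ for every spanning tree $S$.*

**Proof**: Let $D$ consist of the edges of $S\setminus T$ with both ends safe. A walk that leaves $T$ either is not clean, or is clean and visits an unsafe vertex, or uses an edge of $D$. By Proposition 1,

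$$\operatorname{err}(T)\le3\varepsilon+\sum_{e\in D}\pi_e.$$

Root $S$ anywhere. For $e\in D$, let $v_0$ be the end of $e$ farther from the root, and let $U(e)$ be its piece. Distinct edges of $D$ receive distinct pieces.

Consider the path in $T$ from $v_0$ to the other end of $e$. Since $T$ has maximum weight, every edge of this path has weight at least $\pi_e$. The path leaves $U(e)$, and it contains no edge of $D$ because $D\cap T=\emptyset$. So its first edge outside $S\setminus D$ is outside $S$. Applying Proposition 2 to the path up to that edge gives $\pi_e\le4I_{U(e)}$. By (5), $\sum_{e\in D}\pi_e\le8\varepsilon$. $\square$

The weights need not be exact. With any weights between $\pi_e$ and $c\pi_e$, the same proof gives the factor $3+8c$.

## 4 Maximum walk-sum trees

Theorem 1 is informative when some tree captures most of the mass. In a poorly conditioned model with many short cycles, every tree may capture only a small part of it. We therefore turn to approximating $W$ itself.

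Put $\psi=J^{-1}\mathbf 1$, and give each edge the conductance $c_{uv}=R_{uv}\psi_u\psi_v$. For $x_v=\psi_vf_v$, expansion gives $x^TJ_Sx=Q_S(f)$, where

$$Q_S(f)=\sum_v\psi_vf_v^2+\sum_{uv\in S}c_{uv}(f_u-f_v)^2+\sum_{uv\in\mathcal E\setminus S}c_{uv}(f_u^2+f_v^2).\tag{7}$$

Draw a spanning tree with probability proportional to the product of its conductances, and let $\eta_e$ be the probability that it omits $e$. Kirchhoff's formula states that $\eta_e=1-c_e/\mathcal C_e$, where $\mathcal C_e$ is the effective conductance between the ends of $e$ [10].

Every tree must pay for these probabilities, through a Hardy inequality of a standard type (see [11]).

**Proposition 3** *For every spanning tree $S$ and every $f\ge0$,*

$$\sum_{uv\in\mathcal E}c_{uv}\eta_{uv}^2\min(f_u,f_v)^2\le4Q_S(f).$$

**Proof**: Root $S$, and let $d_v$ be the total conductance of the edges outside $S$ at $v$. Writing $p$ for the parent of $v$, define from the leaves upward

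$$C_v=d_v+\sum_{w\text{ child of }v}c_{vw}t_w,\qquad t_v=\frac{C_v}{C_v+c_{pv}}.$$

By the series and parallel laws, $C_v$ is the minimum of $\sum c_{uw}(y_u-y_w)^2+\sum d_uy_u^2$ subject to $y_v=1$, with both sums taken over the subtree rooted at $v$. The minimizer is nonnegative. Extended by zero, it has Dirichlet energy at most $c_{pv}+C_v$ in $\mathcal G$. Hence $\mathcal C_{pv}\le c_{pv}+C_v$, and so $\eta_{pv}\le t_v$.

Minimizing over $f_v$ shows that

$$c_{pv}(f_p-f_v)^2+\tfrac12C_vf_v^2\ \ge\ c_{pv}\frac{t_v}{2-t_v}f_p^2\ \ge\ c_{pv}\left(\frac{t_v}2+\frac{t_v^2}4\right)f_p^2.$$

Sum over the non-root vertices, add the root's term $\frac12C_vf_v^2$ to the left side, and use the recursion for $C$. This gives

$$\sum_{pv\in S}c_{pv}\eta_{pv}^2f_p^2\le4\sum_{pv\in S}c_{pv}(f_p-f_v)^2+2\sum_vd_vf_v^2.$$

The edges outside $S$ contribute at most $\frac12\sum_vd_vf_v^2$ to the sum in the statement. Comparison with (7) finishes the proof. $\square$

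To turn $\eta$ into a tree, we view each edge as an interval and peel off long paths. The peeling is a weighted form of the usual argument for path degeneracy (see [12]).

**Proposition 4** *One can construct in polynomial time a continuous function $\chi:\mathcal G\to[0,1]$ that has total variation at most $6\eta_e$ along each edge $e$, and takes both values 0 and 1 on every cycle.*

**Proof**: We construct $\chi$ on subgraphs $H$ by induction on the number of edges, ignoring isolated vertices. A pendant edge is deleted, and $\chi$ is extended to it as a constant. A component that is a cycle has total $\eta$ at least 1, so $\chi$ can go from 0 to 1 and back around it.

Otherwise $H$ is a subdivision of a multigraph of minimum degree at least three. If that multigraph has $N$ edges, it has at most $2N/3$ vertices. Every spanning tree of $\mathcal G$ then omits at least $N/3$ edges of $H$. Taking expectations, one of the $N$ subdivided edges has total $\eta$ at least $1/3$. Delete it and apply the induction hypothesis.

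Along the deleted path, start from the end with the smaller value of $\chi$, descend to 0, rise to 1, and descend to the value at the other end. The variation is at most 2, and we distribute it in proportion to $\eta$. Every new cycle contains the whole path. $\square$

**Theorem 2** *In a walk-summable model with $g,h>0$, let $\Gamma$ be the ratio of the largest value of $h_v/g_v$ to the smallest. One can find in polynomial time a spanning tree $T$ such that $W(S)\le648\sqrt\Gamma\,W(T)$ for every spanning tree $S$.*

**Proof**: Put $h'_v=\sqrt{g_vh_v}$. Then $(g_uh_v+g_vh_u)/2$ lies between $h'_uh'_v$ and $\sqrt\Gamma\,h'_uh'_v$. Since $J_S^{-1}$ is symmetric and nonnegative, it suffices to treat $g=h$. In that case, with $L(f)=\sum_vh_v\psi_vf_v$,

$$W(S)=\max_{f\ne0}L(f)^2/Q_S(f).\tag{8}$$

Fix $S$, and take the maximizer $f_v=(J_S^{-1}h)_v/\psi_v\ge0$.

Put $\chi^0=\chi$ and $\chi^1=1-\chi$. The closed edges on which $\chi^i$ has no zero form a forest. Extend it to a spanning tree $T_i$. Every edge satisfies $|\chi^i_u-\chi^i_v|\le6\eta_{uv}$, and every edge outside $T_i$ satisfies $\chi^i_u+\chi^i_v\le6\eta_{uv}$. So if $f_u\ge f_v$, the edge $uv$ contributes at most

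$$c_{uv}\left(\chi^i_u(f_u-f_v)+6\eta_{uv}f_v\right)^2$$

to $Q_{T_i}(\chi^if)$, whether or not it belongs to $T_i$. We have $(\chi^0)^2+(\chi^1)^2\le1$ and $Q_{\mathcal E}(f)\le Q_S(f)$. Minkowski's inequality and Proposition 3 therefore give

$$\Bigl(\sum_{i=0,1}Q_{T_i}(\chi^if)\Bigr)^{1/2}\le Q_{\mathcal E}(f)^{1/2}+\bigl(288\,Q_S(f)\bigr)^{1/2}\le18\,Q_S(f)^{1/2}.$$

Finally, $L(f)=L(\chi^0f)+L(\chi^1f)$. Applying (8) to $T_0$ and $T_1$, followed by Cauchy–Schwarz, yields $W(S)\le324\,(W(T_0)+W(T_1))$. We return the better of the two trees. $\square$

In particular, the ratio is an absolute constant for the all-ones vector $h$ from which the experiments of [1] start.

## 5 Limits of tree selection

Throughout this section $g=\mathbf 1$, $R\ge0$, $h\ge0$ and $\varrho(R)\le1/2$. The models are thus well conditioned, and $\operatorname{err}$ is the true $\ell_1$ error.

### 5.1 Single-edge weights

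The weights (2) can lose a factor $\Omega(n)$. Take a four-cycle $x,y,y',x'$, attach $N\ge4$ leaves to each of $x$ and $y$, and let $h=\mathbf 1$. Give $xy$ the coefficient $r/2$ and every other edge the coefficient $r=1/(4\sqrt N)$. Then $\varrho(R)\le r\sqrt N+2r\le1/2$.

The rule (2) omits $xy$. The walks of length three between opposite leaves already give it an error of $N^2r^3=Nr/16$. On the other hand, $\|a\|_2\le2\sqrt n$ and $a=\mathbf 1+Ra$, so $a_{x'},a_{y'}\le1+4r\sqrt n<3$. Omitting $x'y'$ therefore costs at most $2ra_{x'}a_{y'}\le18r$. The ratio is at least $N/288$.

### 5.2 One tree

We use two published hardness results.

* Maximizing the number of leaves of a spanning tree of a connected cubic graph is APX-hard [13], and the optimum is at least $n/4$ [14]. So for some $\delta>0$, it cannot be approximated within $\delta n$ leaves in polynomial time unless P = NP.
* There are constants $B$ and $\delta>0$ with the following property [15]. Given triples on $3q$ elements, with each element in at most $B$ triples, it is NP-hard to distinguish instances having $q$ disjoint triples from instances having at most $(1-\delta)q$.

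The link between leaves and squared degrees used in part (a) also appears in [16].

**Theorem 3** *There is a constant $c>0$ such that, unless P = NP, no polynomial-time algorithm*

*(a) approximates the minimum of $\operatorname{err}$ or the maximum of $W$ within $1+c$, even for $h=\mathbf 1$;*

*(b) approximates the maximum of $W$ within $n^c$, even for $\Gamma=n+1$.*

**Proof**: (a) Give every edge of a cubic graph the coefficient $r\le1/6$. A spanning tree with $\ell$ leaves has $\ell-2$ vertices of degree three, so its squared degrees sum to $4n+2\ell-10$. Sorting walks by length,

$$W(T)=n+2r(n-1)+r^2(4n+2\ell-10)+\xi,\qquad0\le\xi\le54r^3n.$$

Both objectives are at most $W(\mathcal E)\le2n$. A $(1+r^3)$-approximation to either therefore has $W(T)$ within $2r^3n$ of the maximum. Its number of leaves is then within $28rn$ of the maximum. Take $r<\delta/28$.

(b) Take an instance with $m$ triples. We may assume that every element occurs, so $q\le m\le Bq$. Let $1/r$ be a large integer depending only on $B$ and $\delta$.

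*The gadget.* Create a root $s$, a vertex for each triple and a vertex for each element. Join $s$ to each triple with coefficient $r'=r/\lceil\sqrt m\rceil$, and join each triple to its elements with coefficient $r$. For a spanning tree $T$ of the gadget, let $\lambda(T)$ be the sum of $\phi$ over the first-return walks at $s$.

Each component of $T-s$ contains exactly one neighbor $\tau$ of $s$ in $T$. Let $d_\tau$ and $d'_\tau$ count its children and grandchildren. Then

$$\lambda(T)=r'^2\sum_\tau\left(1+r^2d_\tau+r^4(d_\tau^2+d'_\tau)+O(r^6)\right),$$

where the remainder is nonnegative and its constant depends only on $B$.

If there are $q$ disjoint triples, attach every triple to $s$ and every element to its chosen triple. This gives

$$\lambda(T)\ge\lambda_1:=r'^2(m+3qr^2+9qr^4).$$

Suppose instead that at most $(1-\delta)q$ triples are disjoint. Grandchildren are triples not joined to $s$, so $\sum_\tau(1+r^4d'_\tau)\le m$. Also $\sum_\tau d_\tau\le3q$, and the triples with $d_\tau=3$ are disjoint, so $\sum_\tau d_\tau^2\le6q+3(1-\delta)q$. For small $r$, every tree then has $\lambda(T)\le\lambda_0:=\lambda_1-\gamma$, where $\gamma=\delta r^6/(4B)$. Note that $0<\lambda_0<\lambda_1\le2r^2$.

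*Amplification.* Take $k=\lceil\log q\rceil$ copies of the gadget, with $n_0$ vertices in all. Join their roots $s_1,\dots,s_k$ in a path with coefficients $r$. Put $M=4n_0r^{-k}$, and attach $M^2$ new leaves to $s_k$ with coefficients $r/M$. Then $n=q^{O(1)}$, and $\varrho(R)=O(r)$ is at most $1/2$. Let $h$ be the unit vector at $s_1$ plus $\mathbf 1/n$.

A spanning tree $T$ amounts to a choice of a tree $T_i$ in each copy. Separating the walks from $s_1$ to the new leaves, and using $\|J_T^{-1}\|_2\le2$, we get

$$W(T)=rM(J_T^{-1})_{s_1s_k}+\xi,\qquad0\le\xi\le2\sqrt{n_0}+2\le4n_0.$$

Eliminating all vertices but the roots leaves a path with diagonal entries $1-\lambda(T_i)$, reduced by a further $r^2$ at $s_k$. Let $Y$ be the $(s_1,s_k)$ entry of the inverse of this matrix when every $\lambda(T_i)$ is replaced by $\lambda_0$. Then $Y\ge r^{k-1}$, so $\xi\le rMY$.

A walk on this path is weighted by the reciprocal of the diagonal entry at each visit, and every walk from $s_1$ to $s_k$ visits all $k$ roots. So in a positive instance some tree has $W(T)\ge(1+\gamma)^krMY$. In a negative instance every tree has $W(T)\le2rMY$. These thresholds are computable in polynomial time, and their ratio is $n^{\Omega(1)}$. $\square$

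### 5.3 Two trees chosen jointly

After ET steps on $S_1$ and then $S_2$, the error is

$$J_{S_2}^{-1}R_{\mathcal E\setminus S_2}J_{S_1}^{-1}R_{\mathcal E\setminus S_1}J^{-1}h.$$

Its $\ell_1$ norm is the mass of the walks that take a step outside $S_1$ and a later step outside $S_2$.

**Theorem 4** *For every fixed positive integer $d$, it is NP-hard to minimize this error over pairs of spanning trees within a factor $2^{n^d}$, even when $h=\mathbf 1$ and all edge coefficients are equal.*

**Proof**: Let the common coefficient be $r=2^{-n^d}/(4n^4)$. If an edge outside $S_1$ shares a vertex with an edge outside $S_2$, a walk of length two is counted, and the error is at least $r^2$. Otherwise all counted walks have length at least three, and the error is at most $2n^4r^3<2^{-n^d}r^2$.

A pair of the second kind exists exactly when the graph has a *good* coloring: a red–blue coloring of the vertices in which every cycle has a red–red edge and a blue–blue edge. Given the pair, color the ends of the edges outside $S_1$ red and all other vertices blue. Given the coloring, deleting either the red–red edges or the blue–blue edges leaves a forest, and we extend these forests to $S_1$ and $S_2$.

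We reduce from the NP-complete problem of two-coloring elements so that no given triple is monochromatic, with repeated elements allowed in a triple [17, SP4]. We may assume that the instance is connected.

*Links.* A link between $u$ and $v$ consists of three new, internally disjoint paths of length three. In a good coloring, at most one of them lacks a red–red edge and at most one lacks a blue–blue edge. Some path has both, so $u$ and $v$ have different colors. Conversely, if their colors differ, all three paths can be colored to have both kinds of edge.

*Pentagons.* A coloring of a five-cycle is good exactly when the colors form arcs of two and three vertices. So three consecutive vertices $v_1,v_2,v_3$ can receive any colors except alternating ones.

*The graph.* For each element $x$, create two linked vertices $x$ and $\bar x$. For each triple $(x,y,z)$, create a pentagon and link its vertices $v_1,v_2,v_3$ to $x,\bar y,z$ respectively. The colors forced on $v_1,v_2,v_3$ alternate exactly when the triple is monochromatic. Every cycle other than a pentagon contains a whole path of some link. Hence the graph has a good coloring exactly when the instance is colorable. $\square$

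## 6 Discussion

A maximum-weight spanning tree solves the next-best tree problem up to a constant factor in the error, provided that each edge is weighted by all the walks that use it. The amount of error removed is harder to approximate, and its difficulty depends on how uneven the residual is. For the joint choice of trees raised in [1], the worst-case answer is negative already for two steps.

Computing the weights (3) exactly costs more than solving one estimation problem. Theorem 1 is therefore most directly useful when one tree is designed in advance for many inputs within known bounds. Since weights accurate to a constant factor suffice, it is natural to ask whether a few tree solves can supply them.

We have not optimized the constants 11 and 648, and the best exponent of $\Gamma$ is undetermined. We also do not know whether Theorem 1 extends to subgraphs of bounded treewidth, where the exchange property used in its proof fails.
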